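# A TWO-ENTRY RESCALING PROOF OF THE REGRET BOUND FOR COST-WEIGHTED CROSS-ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-Weighted Cross-Entropy (*CWCE*) trains a generative model to reproduce the relative expected costs of discrete decisions. Its main guarantee states that, when CWCE is added to a diffusion loss with weight $\lambda$, excess risk $\epsilon$ implies regret at most $\sqrt{2B\epsilon/\lambda}$, where $B$ bounds the summed expected cost of all decisions. The existing proof passes through an $\ell_1$ comparison, Pinsker's inequality, and Cauchy–Schwarz. We give a self-contained proof that uses none of the three. It rescales two entries of the learned cost profile, applies $\log u\le u-1$ once, and bounds one integral by the area of a triangle. The same lines prove more: $B$ can be replaced by the combined expected cost of the learned and optimal decisions. A two-point example shows that the constant $2$ is optimal.

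## 1 INTRODUCTION

Decision-Focused Learning (*DFL*) judges a predictive model by the cost of the decisions it leads to. When decisions are discrete, training usually minimizes a surrogate loss, and one needs to know that small surrogate excess risk forces small regret. Anonymous (2027) introduce CWCE as such a surrogate for conditional diffusion models. Their Theorem 4.1 shows that small Kullback–Leibler (*KL*) divergence between outcome distributions does not bound regret. Their main result, Theorem 4.2, shows that the excess risk of the CWCE-augmented objective does.

Their proof first bounds the regret at each input by an $\ell_1$ distance between normalized cost profiles. It then cites Pinsker's inequality to pass to KL divergence, and combines the inputs by Cauchy–Schwarz. Both the rate and the constant come from Pinsker's inequality, whose proof must be added to make the argument self-contained. This route through total variation appears for classification in Ney (2003).

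The classification literature also contains arguments that avoid total variation. Schlüter et al. (2013) and Yang et al. (2024) obtain tight bounds for $f$-divergences. The latter proof aggregates classes, compares slopes of a convex function, and averages over inputs by Jensen's inequality. Ávila Pires & Szepesvári (2016) reduce multiclass calibration functions to binary ones. Closest to our argument, Mao et al. (2023) compare the model with auxiliary models that have modified scores and the same normalizer, and then lift the resulting conditional bound to the population. These works treat broader families of losses or divergences. Their common pattern is a nonlinear bound for a single pair of distributions, which must still be compared with a quadratic to give a square-root rate.

In this paper, we exhibit one profile whose loss is smaller than the model's by the required amount. We multiply the entry of the selected decision by $1+t$ and the entry of the optimal decision by $1-t$, with the same $t$ for every input. The model's probabilities cancel from the change in loss, and what remains is linear in the true costs. No distance between profiles is needed, and averaging over inputs requires no further inequality.

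The ingredients are classical. Testing a KL divergence against a nonnegative function of mean at most one is the easy half of the Gibbs variational principle (Donsker & Varadhan, 1975). The factors $1\pm t$ are the bets of Kelly (1956), and linear factors of this kind appear in the dual formula of Honda & Takemura (2010) for KL minimization under a mean constraint. What we add is their use on the two decisions, which proves the population regret bound directly.

We make three contributions: *(i)* a short proof of the CWCE regret bound, with its original hypotheses and constant; *(ii)* a sharper bound from the same proof, which depends on the costs of only two decision rules; and *(iii)* one example that both recovers the negative result of Anonymous (2027) and shows that the constant cannot be improved.

## 2 DIFFUSION TRAINING WITH COST-WEIGHTED CROSS-ENTROPY

We recall the setting of Anonymous (2027). Logarithms are natural, and all functions, including the chosen minimizers, are measurable.

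**Decisions and regret.** Let $(x,y)\sim q$, let $p(y\mid x)$ be a model, and let $f(y,z)\ge0$ be the cost of a decision $z$ in a finite set $\mathcal Z$. Everything below also holds for countable $\mathcal Z$ when the minimizers exist. For $r\in\{p,q\}$, write $\mathcal E_r(z;x)=\mathbb E_{y\sim r(\cdot\mid x)}f(y,z)$. Choose

$$z_p(x)\in\arg\min_z\mathcal E_p(z;x),\qquad z^*(x)\in\arg\min_z\mathcal E_q(z;x),$$

with ties broken arbitrarily. The true expected costs of these two rules are

$$U=\mathbb E_x\,\mathcal E_q(z_p(x);x),\qquad V=\mathbb E_x\,\mathcal E_q(z^*(x);x),$$

and $\mathrm{Regret}_q(p)=U-V\ge0$.

**Cost profiles.** Put $S_r(x)=\sum_z\mathcal E_r(z;x)$ and $\pi_r(z\mid x)=\mathcal E_r(z;x)/S_r(x)$. The profiles $\pi_p,\pi_q$ are *well defined* if $0<S_p(x),S_q(x)<\infty$ for almost every $x$. The CWCE risk is

$$\mathcal L_{\rm CW}(r)=-\mathbb E_x\sum_z\mathcal E_q(z;x)\log\pi_r(z\mid x),$$

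where terms with $\mathcal E_q(z;x)=0$ are omitted.

**Joint objective.** Draw a step $k$ from a finite noise schedule with $\bar\alpha_k\in(0,1)$, draw $\xi\sim\mathcal N(0,I)$, and set $y_k=\sqrt{\bar\alpha_k}\,y+\sqrt{1-\bar\alpha_k}\,\xi$. The diffusion risk is $\mathcal L_{\rm DM}(r)=\mathbb E_q\|\xi-e_r(y_k,x,k)\|^2$, where $e_r=\mathbb E_r[\xi\mid y_k,x,k]$ is the denoiser induced by $r$. Our upper bounds hold equally for any other noise predictor in place of $e_p$. For $\lambda>0$, set

$$\mathcal L_{\rm joint}=\mathcal L_{\rm DM}+\lambda\,\mathcal L_{\rm CW}.$$

As usual, a bound on a difference of risks presupposes that both are finite.

## 3 TWO-ENTRY RESCALING OF THE COST PROFILE

When the model chooses badly, it rates $z_p$ as no more expensive than $z^*$, although $z_p$ is in fact more expensive. The natural correction is to raise the first rating and lower the second.

**Rescaled profile.** For $0\le t<1$, define

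$$\rho_t(z\mid x)=\pi_p(z\mid x)\,(1+t)^{\mathbf 1\{z=z_p(x)\}}\,(1-t)^{\mathbf 1\{z=z^*(x)\}}.\tag{1}$$

The entry being raised is the smallest one, so the total mass does not increase. The profile $\rho_t$ is used only for comparison and need not come from a generative model.

**Change in loss.** Replacing $\pi_p$ by $\rho_t$ lowers the cross-entropy by exactly

$$U\log(1+t)+V\log(1-t).\tag{2}$$

The slope of this function at $t=0$ is the regret. Its value cannot exceed the CWCE excess risk, because no profile of mass at most one has smaller loss than $\pi_q$. The regret bound follows by choosing $t$.

## 4 THEORETICAL ANALYSIS

We state the negative result first and the regret bound second. Theorems 4.1 and 4.2 keep the numbering of Anonymous (2027), and all proofs are in Appendix A.

### 4.1 SMALL KL DIVERGENCE ALLOWS LARGE REGRET

**Theorem 4.1** (Anonymous, 2027)**.** *For all $\delta,R>0$, there are distributions $p,q$, a finite decision set, and a nonnegative cost with $D_{\rm KL}(q\|p)<\delta$ and $\mathrm{Regret}_q(p)>R$.*

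Two nearly fair coins with opposite biases suffice. Scaling the cost scales the regret and leaves the divergence unchanged (Appendix A.1).

### 4.2 SMALL JOINT EXCESS RISK FORCES SMALL REGRET

**Theorem 4.2** (Regret Bound)**.** *Suppose that the cost profiles are well defined, that $\sum_z\mathbb E_x\mathcal E_q(z;x)\le B$, and that $\mathcal L_{\rm joint}(p)-\mathcal L_{\rm joint}(q)\le\epsilon$ for some $\epsilon>0$. Then*

$$\mathrm{Regret}_q(p)\le\sqrt{2B\epsilon/\lambda}.\tag{3}$$

*Moreover,*

$$\mathrm{Regret}_q(p)\le\sqrt{2(U+V)\epsilon/\lambda}.\tag{4}$$

Inequality (3) is the main theorem of Anonymous (2027), and (4) is the refinement. After the diffusion term is discarded, the proof in Appendix A.2 consists of two displays. The first is Gibbs' inequality for $\rho_t$. The second proves the classical scalar estimate

$$(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)\ge\tau^2,\qquad 0\le\tau\le1.$$

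Every proof of (3) implies this estimate, since it is the limiting case of two decisions, a uniform model profile, and large costs. Thus the general theorem needs only one application of $\log u\le u-1$ beyond its simplest case.

**Corollary 4.3** (Small Optimal Cost)**.** *Under the same hypotheses,*

$$\mathrm{Regret}_q(p)\le2\sqrt{V\epsilon/\lambda}+2\epsilon/\lambda.$$

For finite $\mathcal Z$ we have $V\le B/|\mathcal Z|$, so the coefficient of $\sqrt\epsilon$ improves on (3) by a factor of at least $\sqrt{|\mathcal Z|/2}$. The excess risk itself still involves a sum over all decisions.

Bounds of this shape are known in neighboring settings. Foster & Krishnamurthy (2021) obtain them for cost-sensitive classification with a binary logarithmic loss for each action. The maximum of (2) over $t$ is the function in the low-Bayes-error bound of Yang et al. (2024, Theorem 2), with $V$ in place of their bound on the Bayes error.

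**Proposition 4.4** (Optimal Constant)**.** *For every $\lambda>0$, both (3) and (4) become false if $2$ is replaced by a smaller constant.*

## 5 CONCLUSION

A model with positive regret has a cost profile that can be improved by rescaling two entries. Measuring that improvement proves the CWCE regret bound with its optimal constant, and shows that the factor $B$ can be replaced by the costs of the learned and optimal decisions. Like the original theorem, these results concern population risks. They do not address sampling or optimization error.

## APPENDIX

Appendix A.1 gives the two-point example. Appendix A.2 proves Theorem 4.2, independently of that example, and then Corollary 4.3 and Proposition 4.4.

## A PROOFS FOR SECTION 4

### A.1 PROOFS FOR SECTION 4.1

**Construction.** Take a single input, $\mathcal Y=\mathcal Z=\{1,2\}$, and $f(y,z)=B\,\mathbf 1\{y=z\}$ with $B>0$. For $0<\tau<1$, let

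$$q=\Big(\frac{1+\tau}2,\frac{1-\tau}2\Big),\qquad p=\Big(\frac{1-\tau^2}2,\frac{1+\tau^2}2\Big).$$

Then $\pi_q=q$, $\pi_p=p$, $z_p=1$, and $z^*=2$. Hence $U+V=S_q=B$, the regret is $B\tau$, and

$$\kappa(\tau):=D_{\rm KL}(q\|p)=-\tau\log(1-\tau)-\frac{1-\tau}2\log(1+\tau^2)=\frac{\tau^2}2+O(\tau^3).\tag{A.1}$$

*Proof of Theorem 4.1.* Choose $\tau$ with $\kappa(\tau)<\delta$, and then $B>R/\tau$. □

### A.2 PROOFS FOR SECTION 4.2

*Proof of Theorem 4.2.* We may assume $U>V$. The conditional mean $e_q$ minimizes squared error, so $\mathcal L_{\rm DM}(p)\ge\mathcal L_{\rm DM}(q)$. As in the original proof, it follows that $\mathcal L_{\rm CW}(p)-\mathcal L_{\rm CW}(q)\le\epsilon/\lambda$.

**Step 1: Rescaling gains at most the excess risk.** Fix $0\le t<1$, take $\rho_t$ from (1), and suppress $x$. We have $\sum_z\rho_t(z)\le1$. Indeed, if $z_p\ne z^*$, the mass changes by $t\,(\pi_p(z_p)-\pi_p(z^*))\le0$, and otherwise one entry is multiplied by $1-t^2$. Summing over the support of $\pi_q$ and using $\log u\le u-1$,

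$$\sum_z\mathcal E_q(z)\log\frac{\rho_t(z)}{\pi_q(z)}\le S_q\sum_z\big(\rho_t(z)-\pi_q(z)\big)\le0.$$

By (1), the expectation over $x$ of the left side equals $U\log(1+t)+V\log(1-t)-[\mathcal L_{\rm CW}(p)-\mathcal L_{\rm CW}(q)]$.

**Step 2: The gain is at least the area of a triangle.** Let $\tau=(U-V)/(U+V)\in(0,1]$. For $0\le t<\tau$, Step 1 gives

$$\frac\epsilon\lambda\ \ge\ U\log(1+t)+V\log(1-t)\ =\ (U+V)\int_0^t\frac{\tau-s}{1-s^2}\,ds\ \ge\ (U+V)\int_0^t(\tau-s)\,ds.$$

As $t\uparrow\tau$, the right side tends to $(U+V)\tau^2/2=(U-V)^2/(2(U+V))$. This proves (4).

Finally, $U>V$ implies $|\mathcal Z|\ge2$, and $z^*$ costs no more than any decision other than $z_p$. Thus $\mathcal E_q(z_p)+\mathcal E_q(z^*)\le S_q$, so $U+V\le B$, and (3) follows. □

*Proof of Corollary 4.3.* Put $R=U-V$ and $\eta=\epsilon/\lambda$. Inequality (4) reads $R^2\le2\eta R+4\eta V$. Therefore $R\le\eta+\sqrt{\eta^2+4\eta V}\le2\eta+2\sqrt{\eta V}$. □

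*Proof of Proposition 4.4.* Use the construction of Appendix A.1, and let $d(\tau)=\mathcal L_{\rm DM}(p)-\mathcal L_{\rm DM}(q)=\mathbb E_q|e_p-e_q|^2$. This quantity does not depend on $B$. It is finite because both posterior means of $y$ lie in $[1,2]$, which gives $|e_p-e_q|^2\le\bar\alpha_k/(1-\bar\alpha_k)$.

The joint excess risk is $\epsilon=d(\tau)+\lambda B\kappa(\tau)$. Hence

$$\frac{\mathrm{Regret}_q(p)^2}{B\epsilon/\lambda}=\frac{\tau^2}{\kappa(\tau)+d(\tau)/(\lambda B)}.$$

Let $B\to\infty$ and then $\tau\to0$. By (A.1), the ratio tends to $2$. Since $U+V=B$ in this construction, the conclusion applies to both (3) and (4). □
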